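\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Is Error Feedback Necessary for\\ Min-Max Training with Quantized Gradients?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed methods for generative adversarial networks (GANs) pair biased gradient compression with error feedback. It is known that particular algorithms fail without error feedback. We prove that, for min-max problems satisfying the Minty condition, every algorithm fails. If workers send the top-$k$ entries of their gradients, with any $k\le d/6$, then reaching a constant accuracy in a smooth $d$-dimensional zero-sum game takes $e^{\Omega(d)}$ messages. This holds for any randomized server, even with exact gradients and identical data. With error feedback, $O(d/k)$ messages suffice. For $\delta$-approximate compressors we locate the barrier up to constants, at gradient norm $\Theta(\sqrt{1-\delta}\,LD)$, where $L$ is the smoothness constant and $D$ is the distance to a solution. We then show that pseudomonotonicity removes the barrier. For every $\delta>0$, every accuracy $\epsilon$ can be reached without error feedback, using a number of messages independent of $d$. A nested-ball algorithm makes this number polynomial in $LD/\epsilon$ as soon as $1-\delta\le(\log(LD/\epsilon))^{-1-c}$ for a fixed $c>0$.
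\end{abstract}

\section{Introduction}

Training a generative adversarial network~\cite{gan,wgan} means solving a large nonconvex-nonconcave min-max problem. Gradient descent-ascent can cycle on such problems, so one uses extragradient or optimistic steps~\cite{korp,dask,mert}. Their analysis usually rests on the Minty condition, which says that the negative gradient field never points away from a fixed solution. When training is distributed, the gradients must also be compressed.

Chen, Yang, Shen and Pang~\cite{dqgan} combined these ingredients in DQGAN. Their method accepts any $\delta$-approximate compressor and relies on error feedback to correct its bias. They assume a pseudomonotone operator, although their analysis invokes this assumption only to obtain a Minty-type inequality. Their experiments include a baseline that quantizes without error feedback. This leaves a basic question. Is error feedback needed, or could a better algorithm recover from the compressed gradients alone? For minimization with exact gradients it is not needed, since a compressed gradient is still a descent direction.

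In this paper we answer the question for games. The answer turns on the difference between the two assumptions above. Our contributions are the following.
\begin{itemize}
\item Under the Minty condition, every protocol that compresses gradients directly needs exponentially many messages (Theorem~\ref{thm:lower}). The compressor is fixed and known to the server. It can be top-$k$, deterministic rounding, or a $\delta$-approximate compressor with any $\delta<1$.
\item The accuracy at which this happens is $\Theta(\sqrt{1-\delta}\,LD)$ in the worst case over $\delta$-approximate compressors. Above it, or with error feedback, polynomially many messages suffice (Theorem~\ref{thm:minty}).
\item Under pseudomonotonicity there is no such barrier (Theorem~\ref{thm:all}). Moreover, polynomially many messages reach an accuracy that is exponentially small in a power of $1/(1-\delta)$ (Theorem~\ref{thm:nested}).
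\end{itemize}

Section~\ref{sec:pre} gives the setting and reviews earlier work. Section~\ref{sec:main} presents the algorithm and the theorems, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Notations and Related Work}\label{sec:pre}

Norms are Euclidean or operator norms. We write $B(y,r)$ for a closed ball. For a closed convex set $X$, $P_X$ is the projection and $N_X(x)$ is the normal cone. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Generative Adversarial Networks}

We consider $\min_\theta\max_\phi\cL(\theta,\phi)$ and put
\[
w=(\theta,\phi)\in\R^d,\qquad F(w)=(\nabla_\theta\cL,\,-\nabla_\phi\cL).
\]
The goal is an $\epsilon$-stationary point, meaning $\|F(w)\|\le\epsilon$.

Without structural assumptions, such problems are hard even with exact gradients. Exponential query bounds for Brouwer fixed points go back to Hirsch, Papadimitriou and Vavasis~\cite{hpv}, and to Rubinstein~\cite{rub} in the Euclidean norm. Bernasconi and Castiglioni~\cite{bc} proved PPAD-hardness of min-max optimization over product domains, and an exponential query bound followed in~\cite{bcch}. These results do not apply to Minty games, which extragradient solves with $O(\epsilon^{-2})$ exact gradients.

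\subsection{Optimistic Methods with Inexact Gradients}

The closest earlier work is by Vasin et al.~\cite{vasin}. They study operators known up to a relative error $\alpha$ and satisfying
\begin{equation}\label{eq:qsm}
\ip{F(w)}{w-w^*}\ge\mu\|w-w^*\|^2 .
\end{equation}
They show that extragradient converges linearly for $\alpha\lesssim\sqrt{\mu/L}$, and they give lower bounds for specific methods. Theorem~\ref{thm:lower} shows that no method with subexponential cost tolerates a larger order of error on this class. For convex minimization, relative error only causes a polynomial loss; see~\cite{vg} for lower bounds.

\subsection{Distributed Training}

We use a parameter server with any number of workers. Unless stated otherwise, all workers can evaluate the same $F$ exactly. This only makes the lower bound stronger.

\begin{defn}
In a \emph{direct protocol} with compressor $Q$, the server repeatedly sends a point $w$ to a worker and receives the message $Q(F(w))$. The points and the final output are arbitrary randomized functions of the earlier messages. The cost is the total number of messages.
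\end{defn}

The server has unlimited memory and computing power, and may send different points to different workers. Momentum, optimism, anchoring and Adam-type scaling of the received messages are all allowed. What is excluded is changing the input of $Q$, as error feedback does.

\subsection{Quantization}

A map $Q$ is a \emph{$\delta$-approximate compressor}, $\delta\in(0,1]$, if
\[
\|Q(v)-v\|\le\alpha\|v\|\quad\text{for all }v,\qquad \alpha:=\sqrt{1-\delta}.
\]
Top-$k$, which keeps the $k$ entries of largest magnitude, has $\delta=k/d$. For an $L$-smooth function $f$, the step $w-Q(\nabla f(w))/L$ decreases $f$ by at least $\delta\|\nabla f(w)\|^2/(2L)$. Direct protocols therefore suffice for minimization in our setting.

Error feedback~\cite{seide,stich,karim} stores what was not transmitted and sends it later. Its usual justification consists of examples on which a particular compressed method fails~\cite{karim,biased}. The lower bounds of Huang et al.~\cite{huang} cover broad classes of methods, including error feedback, and are polynomial in $1/\delta$. Compressed methods for variational inequalities appear in~\cite{dqgan,masha,qgenx}. They use error compensation or unbiased random quantizers.

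\section{The Proposed Method and Main Results}\label{sec:main}

\subsection{The Nested-Ball Algorithm}

Let $K=LD/\epsilon$, with $L$ and $D$ as in Assumption~\ref{a:lip} below. We assume $K\ge1$, since otherwise the origin is $\epsilon$-stationary.

An extragradient step cuts off the current point from the solution with a margin of about $\epsilon/L$. Compression tilts the cut by an angle of about $\alpha$, so the cut is reliable only up to distance $\epsilon/(\alpha L)$. Pseudomonotonicity provides a Minty solution inside \emph{every} compact convex set. We can therefore work in a small ball, where the tilt is harmless, and use the result as a deeper cut in a larger ball.

For a ratio $\Lambda\ge2$, set
\[
J=\lceil\log_\Lambda(32K)\rceil,\qquad r_j=\frac{\epsilon\Lambda^j}{16L},\qquad a=\frac1{\sqrt{8J}},\qquad \psi_j^2=\frac18+ja^2 .
\]
Algorithm~\ref{alg} is the resulting direct protocol. Its update is in the spirit of hybrid projection methods~\cite{ss}. Its recursion is related to ball oracles~\cite{ball} and recursive regularization~\cite{az}.

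\begin{algorithm}[h]
\caption{Nested-ball algorithm: run $\textsc{Solve}(J,B(0,r_J),0)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{procedure} $\textsc{Query}(x)$
\STATE \quad receive $g=Q(F(x))$ from a worker
\STATE \quad \textbf{if} $\|g\|\le2\epsilon/3$, halt the whole algorithm and output $x$
\STATE \quad \textbf{return} $u(x)=g/\|g\|$
\STATE \textbf{procedure} $\textsc{Solve}(j,X,y)$
\STATE \quad \textbf{if} $j=0$: let $u=\textsc{Query}(y)$ and $x\in\arg\min_{z\in X}\ip uz$; \textbf{return} $(x,\textsc{Query}(x)-u)$
\STATE \quad \textbf{repeat}
\STATE \qquad $(x,h')=\textsc{Solve}(j-1,\,X\cap B(y,r_{j-1}),\,y)$
\STATE \qquad write $h'=h+\nu$ with $h\in u(x)+N_X(x)$ and $\nu\in N_{B(y,r_{j-1})}(x)$
\STATE \qquad \textbf{if} $\|h\|\le\psi_j$, \textbf{return} $(x,h)$
\STATE \qquad $y\leftarrow P_X\big(y-a\,r_{j-1}\,h/\|h\|\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Coding Strategies}

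Our lower bound uses one property of the compressor: it ignores small entries when enough large ones are present. Let $d=3n$ and split vectors into three blocks of length $n$.

\begin{defn}
Let $\tau\in(0,1]$. The map $Q$ is \emph{$\tau$-blind of rank $n_1$} if there is a linear isometry $E:\R^{n_1}\to\R^n$ with the following property. For all $y=(y_1,y_2)\ne0$ and $z\in\R^n$, the value $Q(Ey_1,Ey_2,z)$ does not change when any entries of $z$ with $|z_i|\le\tau\|y\|/\sqrt n$ are replaced by zero.
\end{defn}

\begin{prop}\label{prop:blind}
\begin{enumerate}
\item[(a)] Top-$k$ with $k\le d/6$ and ties broken by index is $\frac1{40}$-blind of rank $\lfloor cn\rfloor$.
\item[(b)] Rounding each entry of $v$ to the nearest multiple of $\|v\|_\infty/s$, for an integer $s\ge1$, is $\frac1{3s}$-blind of rank $n$.
\item[(c)] For each $\delta\in(0,1)$, some $\delta$-approximate sparsifier is $\sqrt{1-\delta}$-blind of rank $n$.
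\end{enumerate}
\end{prop}

\subsection{Convergence Analysis}

\begin{ass}[Smoothness]\label{a:lip}
$F$ is $L$-Lipschitz and $F(w^*)=0$ for some $w^*$ with $\|w^*\|\le D$.
\end{ass}
\begin{ass}[Minty condition]\label{a:minty}
$\ip{F(w)}{w-w^*}\ge0$ for all $w$.
\end{ass}
\begin{ass}[Pseudomonotonicity]\label{a:pm}
For all $w,w'$, $\ip{F(w')}{w-w'}\ge0$ implies $\ip{F(w)}{w-w'}\ge0$.
\end{ass}

Under Assumption~\ref{a:lip}, Assumption~\ref{a:pm} implies Assumption~\ref{a:minty}. The lower bound starts from a hard game that need not satisfy either.

\begin{lem}\label{lem:hard}
There are absolute constants $c_0\in(0,1]$ and $C_0\ge1$ such that, for all sufficiently large $n_1$, there is a random smooth $f:\R^{n_1}\times\R^{n_1}\to\R$ with $|f|,\|\nabla f\|,\|\nabla^2f\|\le C_0$ and the following property. Let
\[
\cL_0(\theta,\phi)=\tfrac12\|\theta\|^2-\tfrac12\|\phi\|^2+f(\theta,\phi).
\]
For any randomized algorithm making at most $e^{cn_1}$ queries to $\nabla\cL_0$, with probability at least $1-e^{-cn_1}$, every queried point has $\|\nabla\cL_0\|\ge c_0$.
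\end{lem}

This lemma is a version of the hardness result of~\cite{bcch}. We need it without constraints and with constants independent of the dimension, so we prove it in full. The proof adapts the path construction of~\cite{hpv,rub} and the idea from~\cite{bc,bcch} of using many copies with different regularization weights.

Our main theorem disguises this game as a Minty game. We place a solution far away, in coordinates that the compressor discards. Hiding a random direction inside an oracle's error is a familiar device; see, for example,~\cite{sv}.

\begin{thm}[Direct compression is exponentially slow]\label{thm:lower}
Let $Q$ be $\tau$-blind of rank $n_1\ge C$, and let $L,D>0$. There is a distribution over smooth zero-sum games satisfying Assumptions~\ref{a:lip} and~\ref{a:minty} with the following property. For every direct protocol using at most $e^{cn_1}$ messages, with probability at least $1-e^{-cn_1}$, every queried point and the output satisfy
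\[
\|F(w)\|\ge c\,\tau LD\qquad\text{and}\qquad\|w-w^*\|\ge D/2 .
\]
If $n_1=n$, the games also satisfy \eqref{eq:qsm} with $\mu=c\tau^2L$.
\end{thm}

By Proposition~\ref{prop:blind}, it takes $e^{\Omega(d)}$ messages to get below the following gradient norms.
\begin{center}
\begin{tabular}{ll}
\toprule
Compressor & Barrier\\
\midrule
Top-$k$, $k\le d/6$ & $cLD$\\
Deterministic rounding to $b$ bits per entry & $c\,2^{-b}LD$\\
The $\delta$-approximate sparsifier of Proposition~\ref{prop:blind}(c) & $c\sqrt{1-\delta}\,LD$\\
\bottomrule
\end{tabular}
\end{center}

The next theorem follows by standard arguments. It shows that the last row is tight and that error feedback removes the barrier. Part (b) uses the repeated compression of residuals from~\cite{huang}.

\begin{thm}\label{thm:minty}
Let Assumptions~\ref{a:lip} and~\ref{a:minty} hold and let $Q$ be $\delta$-approximate.
\begin{enumerate}
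\item[(a)] If $\epsilon\ge128\sqrt{1-\delta}\,LD$, a direct protocol finds an $\epsilon$-stationary point with $O(K^2)$ messages.
\item[(b)] With error feedback, $O(\delta^{-1}K^2\log(2K))$ messages suffice for every $\epsilon$.
\end{enumerate}
\end{thm}

For example, take top-$k$ with $k=\lfloor d/6\rfloor$ and $\epsilon=cLD$. The cost is $O(1)$ messages with error feedback and $e^{\Omega(d)}$ without it.

We now turn to pseudomonotone operators.

\begin{thm}\label{thm:nested}
Let Assumptions~\ref{a:lip} and~\ref{a:pm} hold and let $Q$ be $\delta$-approximate with $1-\delta\le1/(512\Lambda^2J)$. Then Algorithm~\ref{alg} outputs an $\epsilon$-stationary point after at most $2(9\Lambda^2J)^J$ messages. In particular, for large $K$:
\begin{enumerate}
\item[(a)] if $1-\delta\le(\log K)^{-1-2\beta}$ for a fixed $\beta>0$, then $K^{2+1/\beta+o(1)}$ messages suffice;
\item[(b)] if $1-\delta\le c/\log K$, then $K^{O(\log\log K)}$ messages suffice.
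\end{enumerate}
\end{thm}

Under the Minty condition alone, any bound independent of $d$ requires $1-\delta\le C/K^2$, by Theorem~\ref{thm:lower}. Finally, pseudomonotone problems have no barrier at any compression level.

\begin{thm}\label{thm:all}
Let Assumptions~\ref{a:lip} and~\ref{a:pm} hold and let $Q$ be $\delta$-approximate for any $\delta>0$. A deterministic direct protocol finds an $\epsilon$-stationary point with a number of messages bounded by a function of $\delta$ and $K$ alone.
\end{thm}

The bound in Theorem~\ref{thm:all} is triply exponential in a power of $K/\delta$, so its content is qualitative.

\section{Conclusion}\label{sec:conc}

For Minty games and the standard biased compressors treated here, no server algorithm can replace error feedback. One must change what the workers compress, or change the compressor, for instance to unbiased stochastic rounding. Pseudomonotone games behave differently: with the same messages, their cost does not grow with the dimension.

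Two questions remain open. We do not know whether pseudomonotone problems have polynomial cost for a fixed $\delta<1$ as $\epsilon\to0$. Also, Theorem~\ref{thm:lower} does not cover the sign compressor, which reports the signs of small entries.

\begin{thebibliography}{99}\small
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
\bibitem{wgan} M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. ICML, 2017.
\bibitem{bc} M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.
\bibitem{bcch} M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
\bibitem{biased} A. Beznosikov, S. Horv\'ath, P. Richt\'arik, M. Safaryan. On biased compression for distributed learning. JMLR, 2023.
\bibitem{masha} A. Beznosikov, P. Richt\'arik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. arXiv:2110.03313, 2021.
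\bibitem{ball} Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{dqgan} X. Chen, S. Yang, L. Shen, X. Pang. A distributed training algorithm of generative adversarial networks with quantized gradients. arXiv:2010.13359, 2020.
\bibitem{dask} C. Daskalakis, A. Ilyas, V. Syrgkanis, H. Zeng. Training GANs with optimism. ICLR, 2018.
\bibitem{flm} T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.
\bibitem{gan} I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
\bibitem{hs} P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. Acta Math., 1966.
\bibitem{hpv} M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
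\bibitem{james} R. C. James. Super-reflexive Banach spaces. Canad. J. Math., 1972.
\bibitem{karim} S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
\bibitem{korp} G. Korpelevich. The extragradient method for finding saddle points and other problems. Matecon, 1976.
\bibitem{mert} P. Mertikopoulos et al. Optimistic mirror descent in saddle-point problems: going the extra (gradient) mile. ICLR, 2019.
\bibitem{qgenx} A. Ramezani-Kebrya et al. Distributed extra-gradient with optimal complexity and communication guarantees. arXiv:2308.09187, 2023.
\bibitem{rub} A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
\bibitem{seide} F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
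\bibitem{sv} Y. Singer, J. Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. NeurIPS, 2015.
\bibitem{ss} M. Solodov, B. Svaiter. A hybrid projection-proximal point algorithm. J. Convex Anal., 1999.
\bibitem{stich} S. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
\bibitem{vg} A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{vasin} A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:blind}}

(a) By the Dvoretzky theorem for $\ell_1$~\cite{flm}, $\R^n$ has a subspace of dimension $\lfloor cn\rfloor$ on which $\|v\|_1\ge\frac34\sqrt n\,\|v\|$. Let $E$ map onto it. For $v\neq0$ in this subspace, let $\pi$ be the fraction of entries of magnitude at least $0.04\|v\|/\sqrt n$. Cauchy--Schwarz gives $0.75\le0.04+\sqrt\pi$, so $\pi>1/2$. Apply this to the larger of $Ey_1$ and $Ey_2$. More than $n/2\ge k$ of its entries have magnitude at least $0.04\|y\|/\sqrt{2n}>\|y\|/(40\sqrt n)$. Hence the small entries of $z$ are never selected.

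(b) Take $E=I$. A small entry of $z$ has magnitude at most $\sqrt2\|y\|_\infty/(3s)<\|y\|_\infty/(2s)$. It does not affect the scale and is rounded to zero.

(c) Take $E=I$. Let $Q(y,z)$ set to zero the entries of $z$ with $|z_i|\le\alpha\|y\|/\sqrt n$ and keep all other entries. The error is at most $\alpha\|y\|$. \qed

\section{Proof of Lemma~\ref{lem:hard} and Theorem~\ref{thm:lower}}

Fix a smooth nondecreasing function $\vartheta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We first build a vector field whose zeros are hard to find. We then simulate it by a zero-sum game, and finally hide a Minty solution.

\subsection{A hard vector field}

\begin{lem}\label{lem:field}
There is an absolute $\rho\in(0,1/10]$ such that, for large $\bar n$, there are random smooth functions $\lambda_k,y_k:\R^{\bar n}\to\R$, $k=1,2,3$, and a random set of \emph{terminal} points, with these properties.
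\begin{enumerate}
\item[(i)] The six functions vanish outside $B(0,5)$. Their derivatives of orders $0$ to $3$ are bounded by $C$, and $|y_k|\le1$.
\item[(ii)] The field $G(x)=x+\sum_k\lambda_k(x)\nabla y_k(x)$ has $\|G(x)\|\ge\rho/4$ at every non-terminal $x$.
\item[(iii)] Suppose a query at $x$ returns the six functions and all their derivatives at $x$. An algorithm making at most $e^{c\bar n}$ queries hits a terminal point with probability at most $e^{-c\bar n}$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The curve.} Let $\ell=\lceil e^{c'\bar n}\rceil$ for a small absolute $c'>0$. Fix a unit vector $e_0$, and let $u_4,\dots,u_{\ell+1}$ be independent uniform unit vectors in $e_0^\perp$. For fixed $x\neq0$ and $s>0$,
\begin{equation}\label{eq:conc}
\Pr[\ip{u_i}x\ge s\|x\|]\le e^{-(\bar n-1)s^2/2}.
\end{equation}
So the event $\mathcal E$ that $|\ip{u_i}{u_j}|\le1/20$ for all $i\ne j$ has probability at least $1-e^{-c\bar n}$. Our distribution is conditioned on $\mathcal E$. On $\mathcal E$, any eight of the $u_i$ have a Gram matrix with eigenvalues in $[1/2,3/2]$.

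Let $\omega$ be the hat function $(1-|t|)_+$ convolved with an even nonnegative mollifier supported in $[-1,1]$. Then $\omega$ vanishes outside $(-2,2)$, and
\[
\textstyle\sum_i\omega(t-i)=1,\qquad\sum_i i\,\omega(t-i)=t .
\]
Put $a_i=ie_0$ for $i\le3$ and $a_i=3e_0+u_i$ for $i\ge4$. Define
\[
\gamma(t)=\textstyle\sum_i\omega(t-i)a_i,\qquad t\in[-3,\ell].
\]
Then $\|\gamma\|\le4$, and the derivatives of each fixed order are bounded by absolute constants. Also $\gamma(t)=te_0$ for $t\le2$, and $\ip{\gamma(t)}{e_0}$ is nondecreasing. We claim that
\begin{equation}\label{eq:bilip}
\|\gamma(t)-\gamma(s)\|\ge c\min\{t-s,1\}\qquad(s<t).
\end{equation}
\begin{itemize}
\item If $t\le10$, use the linear functional with $e_0\mapsto1$ and $u_i\mapsto i-3$ for $4\le i\le11$. It has norm at most $C$ on their span and sends $\gamma(t)-\gamma(s)$ to $t-s$.
\item If $t>10$ and $t-s<4$, the coefficients $\Delta_i=\omega(t-i)-\omega(s-i)$ of the $u_i$ satisfy $\sum_i(i-t)\Delta_i=t-s$. At most eight are nonzero, and these have $|i-t|\le6$.
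\item If $t>10$ and $t-s\ge4$, some $u_i$ has coefficient at least $1/4$ in $\gamma(t)$ and coefficient zero in $\gamma(s)$.
\end{itemize}
In the last two cases, the Gram bound gives \eqref{eq:bilip}.

\emph{The tube.} For a small absolute $\rho\le1/10$, let
\[
U=\{\gamma(t)+v:\ -3<t<\ell,\ v\perp\gamma'(t),\ \|v\|<\rho\}\subset B(0,5).
\]
Each $x\in U$ has a unique such representation. Indeed, by \eqref{eq:bilip} two candidate parameters differ by at most $C\rho$. Between them, the function $\ip{x-\gamma}{\gamma'}$ has derivative $-\|\gamma'\|^2+\ip{x-\gamma}{\gamma''}\le-c$, so it vanishes only once. By the implicit function theorem, $U$ is open, $t$ and $v$ are smooth functions of $x$, and
\[
\nabla t=\frac{\gamma'(t)}{\|\gamma'(t)\|^2-\ip v{\gamma''(t)}},\qquad\nabla\big(\tfrac12\|v\|^2\big)=v .
\]
Thus $\nabla t$ is a positive multiple of $\gamma'(t)$, with norm in $[c,C]$. Differentiating the formula bounds the derivatives of $t$ and $v$ of each fixed order by absolute constants. Call $x$ terminal if $x\in U$ and $t(x)>\ell-2$.

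\emph{The field.} Choose smooth cutoffs, with derivatives bounded by absolute constants, as follows.
\begin{itemize}
\item $\kappa(t)\in[0,1]$ equals $1$ on $[-1,\ell-2]$ and vanishes outside $[-2,\ell-1]$.
\item $\beta_1(\|v\|)\in[0,1]$ equals $1$ on $[0,\rho/2]$ and vanishes beyond $5\rho/8$.
\item $\beta_2(\|v\|)\in[-1,1]$ equals $-1$ on $[0,\rho/4]$ and $1$ on $[\rho/2,5\rho/8]$. It is nonnegative beyond $5\rho/8$ and vanishes beyond $3\rho/4$.
\item $\chi\in[0,1]$ is a function of $(t,\|v\|)$, compactly supported in $U$, and equal to $1$ near $\{-2\le t\le\ell-1,\ \|v\|\le3\rho/4\}$.
\end{itemize}
For a large absolute constant $A\ge3$, put
\[
(y_1,y_2,y_3)=\chi\cdot\big(\tfrac12\|v\|^2,\cos t,\sin t\big),\qquad
(\lambda_1,\lambda_2,\lambda_3)=A\kappa\cdot(\beta_1,-\beta_2\sin t,\beta_2\cos t),
\]
extended by zero outside $U$. Then (i) holds, and on $U$,
\[
G(x)=x+A\kappa\,(\beta_1v+\beta_2\nabla t).
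\]
We check (ii) in four cases.
\begin{enumerate}
\item If $x\notin U$, then $\|G(x)\|=\|x\|\ge\rho$.
\item If $t\le2$, then $G=(t+A\kappa\beta_2)e_0+(1+A\kappa\beta_1)v$ with $v\perp e_0$. Either $\|v\|\ge\rho/4$, or the $e_0$ coordinate is $t-A\kappa\le-1$.
\item If $2\le t\le\ell-2$ and $\|v\|\le5\rho/8$, then either $|\beta_2|=1$, or $\beta_1=1$ and $\|v\|\ge\rho/4$. Since $v\perp\nabla t$, we get $\|G\|\ge A\min\{c,\rho/4\}-5\ge1$.
\item If $2\le t\le\ell-2$ and $\|v\|>5\rho/8$, then $G-x$ is a nonnegative multiple of $\gamma'(t)$. Hence $\ip G{e_0}\ge2-\rho$.
\end{enumerate}

\emph{Hardness.} Let $m_j=4+3j$, and remove the conditioning for the moment. Consider a simulated run that answers the $j$th query $x_j$ using only $u_4,\dots,u_{m_j}$. If $x_j$ lies in the part of the tube with $t<m_{j-1}+2$, the simulator uses the formulas above, which involve only these vectors. Otherwise it returns zeros. It also returns zeros if the known vectors violate $\mathcal E$.

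In this run, $x_j$ is independent of the $u_i$ with $i>m_{j-1}$. Suppose there are at most $(\ell-8)/3$ queries. By \eqref{eq:conc}, outside an event of probability $\ell^2e^{-(\bar n-1)/5000}$, every query with $\|x_j\|\le5$ satisfies $\ip{x_j}{u_i}<1/10$ for all $i>m_{j-1}$.

On $\mathcal E$, a point $x\in U$ with $t(x)\ge m_{j-1}+2$ has $\omega(t-i)\ge1/4$ for some $i>m_{j-1}$. It therefore has $\ip x{u_i}\ge\frac14-\frac1{20}-\rho\ge\frac1{10}$. So, with probability at least $1-e^{-c\bar n}$, all simulated answers are correct and no query is terminal. Conditioning on $\mathcal E$ at most doubles the failure probability.
\end{proof}

\subsection{A gate with weak back-reaction}

The field $G$ is not a gradient, because differentiating $\lambda_ky_k$ also produces the term $y_k\nabla\lambda_k$. We suppress this term with a gate that reproduces a binary input while exerting little force on it.

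Let $o(q)$ be a smooth function of $\|q\|$ that equals $\|q\|^2$ for $\|q\|\le2$, is at least $4$ elsewhere, and is constant for $\|q\|\ge3$. For $p,q\in\R^{\bar n}$, $s\in[0,1]$ and $\mu\in\R$, define
\[
h(p,q)=\big(1-\vartheta(\|q\|^2-1)\big)\ip q{G(p)-p},\qquad
\Psi_{s,\mu}(p,q)=\ip pq+s\,h(p,q)+\mu\,o(q).
\]
Let $c_1=\rho/12$. For $m\ge2$ and $z=(p_i,q_i)_{i=-m}^m$, set
\[
\Gamma(s,z)=\sum_{i=-m}^m\Psi_{s,i}(p_i,q_i),\qquad
b(z)=\vartheta\Big(\frac2{c_1^2}\sum_io(q_i)-1\Big).
\]
We regard $s$ as the input and $b(z)$ as the output. Put $C_1=2c_1^{-2}\sup\vartheta'$.

\begin{lem}\label{lem:gate}
Suppose that no $p_i$ is terminal, $|\Delta|\le m/C_1$, and $\|\nabla_z(\Gamma(s,z)+\Delta\,b(z))\|\le c_1/2$. Then $|\partial_s\Gamma(s,z)|\le C\log m$. If $s\in\{0,1\}$, then also $b(z)=s$.
\end{lem}

\begin{proof}
By the chain rule, the $i$th block of the gradient is $\nabla\Psi_{s,\mu_i}(p_i,q_i)$. Here $\mu_i=i+\Delta'$ for a common number $\Delta'$ with $|\Delta'|\le m$.

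If $h(p_i,q_i)\ne0$, then $\|p_i\|\le5$ and $\|q_i\|\le\sqrt2$. The $q_i$-gradient is then $p_i+s\nabla_qh+2\mu_iq_i$, which forces $|\mu_i|\,\|q_i\|\le C$. Since $|h(p,q)|\le C\|q\|$,
\[
|\partial_s\Gamma|\le\sum_i|h(p_i,q_i)|\le\sum_{i=-m}^m\frac C{1+|i+\Delta'|}\le C\log m .
\]

If $s=0$, the $p_i$-gradient is $q_i$. Hence $\sum_i\|q_i\|^2\le c_1^2/4$ and $b(z)=0$.

If $s=1$, choose $i$ with $|\mu_i|\le1$. Either $\|q_i\|>1$, or the $q_i$-gradient is $G(p_i)+2\mu_iq_i$. In the second case, $2\|q_i\|\ge\rho/4-c_1/2\ge2c_1$. In both cases $o(q_i)\ge c_1^2$, so $b(z)=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

Recall that $|\lambda_k|\le A$. Let $\eta\le1$ be such that $2A/\eta$ is an integer. For $k=1,2,3$ and $0\le l<2A/\eta$, introduce a gate with variables $z_{kl}$ and input
\[
s_{kl}(x)=\vartheta\big((\lambda_k(x)+A)/\eta-l\big).
\]
Define $\hat\lambda_k(z)=-A+\eta\sum_lb(z_{kl})$ and
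\[
\Phi(x,z)=\tfrac12\|x\|^2+\sum_k\hat\lambda_k(z)\,y_k(x)+\frac1{\sqrt m}\sum_{k,l}\Gamma(s_{kl}(x),z_{kl}).
\]
We choose $\eta$ and $m$ so that $\|\nabla\Phi\|>c_1/(2\sqrt m)$ whenever neither $x$ nor any $p$-variable is terminal.

Suppose this inequality fails at such a point. The $z_{kl}$-gradient of $\sqrt m\,\Phi$ is that of $\Gamma+\Delta b$, with $\Delta=\sqrt m\,\eta\,y_k(x)$. If $m\ge C_1^2$, Lemma~\ref{lem:gate} applies to every gate. For each $k$, the inputs $s_{kl}$ equal $1$ below some index $l$ and $0$ above it. Hence $|\hat\lambda_k(z)-\lambda_k(x)|\le\eta$. There are $O(1/\eta)$ gates, and $\|\nabla s_{kl}\|\le C/\eta$. Therefore
\[
\|\nabla_x\Phi-G(x)\|\le C\eta+\frac{C\log m}{\eta^2\sqrt m}.
\]
Fix absolute constants, first $\eta$ and then $m\ge C_1^2$, that make the right side at most $\rho/8$. Then $\|\nabla_x\Phi\|\ge\rho/8>c_1/(2\sqrt m)$, a contradiction.

Now replace each pair $(p,q)$ by $m^{1/4}(\theta'+\phi',\,\theta'-\phi')/\sqrt2$. The term $\ip pq/\sqrt m$ becomes $\frac12\|\theta'\|^2-\frac12\|\phi'\|^2$. Let $\theta$ collect $x$ and all the $\theta'$, and let $\phi$ collect all the $\phi'$. Apart from $\frac12\|\theta\|^2-\frac12\|\phi\|^2$, there is an absolute number of terms. By Lemma~\ref{lem:field}(i), each is bounded together with its first two derivatives. Their sum is $f$.

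Take $\bar n=\lfloor n_1/C\rfloor$, and pad both players to dimension $n_1$ with coordinates on which $f$ does not depend. One query to $\nabla\cL_0$ is answered by at most $C$ queries of the type in Lemma~\ref{lem:field}(iii), placed at $x$ and at the $p$-variables. That statement completes the proof. \qed

\subsection{Main Proof of Theorem~\ref{thm:lower}}

\emph{Construction.} Choose a smooth $\psi:\R\to[0,1]$ with $\psi(1)=1$, $\psi(t)=0$ for $|t|\ge4$, and $|\psi'|\le1/2$. Define $H$ by $H(1)=0$ and $H'(t)=t-\psi(t)$. Let $\sigma\in\{\pm1\}^n$ be uniform and independent of the function $f$ from Lemma~\ref{lem:hard}. Put
\[
V(\xi)=\frac1n\sum_{i=1}^nH(\sigma_i\sqrt n\,\xi_i),\qquad\xi^*=\sigma/\sqrt n .
\]
Then $\frac12I\preceq\nabla^2V\preceq\frac32I$, and $V$ attains its minimum $0$ at $\xi^*$. Moreover,
\begin{equation}\label{eq:V}
\partial_iV(\xi)=\xi_i\ \text{ if }\sqrt n|\xi_i|\ge4,\qquad|\partial_iV(\xi)|\le5/\sqrt n\ \text{ otherwise}.
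\end{equation}
Let $B_0=64C_0\max\{C_0,\sup\vartheta'\}$ and $S=5B_0/(c_0\tau)\ge1$.

The variable of our game is $w=(\theta,\phi,\zeta)\in\R^{3n}$. The minimizing player owns $\theta$ and $\zeta$. Write
\[
u=(u_1,u_2)=(E^\top\theta,E^\top\phi),\qquad\xi=\zeta/S,\qquad\chi=\vartheta(32V(\xi)-1),
\]
and define
\[
\cL(w)=\tfrac12\|u_1\|^2-\tfrac12\|u_2\|^2+\chi\,f(u)+B_0V(\xi),\qquad w^*=(0,0,S\xi^*).
\]
The derivatives of $\chi$ vanish unless $V\le1/16$, and there $\|\nabla V\|\le1$. So $F$ is $L_0$-Lipschitz for an absolute constant $L_0$. Also $F(w^*)=0$ and $\|w^*\|=S$.

\emph{The Minty condition.} We have $\nabla_\zeta\cL=(B_0+32\vartheta'f)\nabla V/S$, and the scalar factor in parentheses is at least $B_0/2$. Convexity gives $\ip{\nabla V}{\xi-\xi^*}\ge V$. Also $\chi^2\le32V$, since $\chi=0$ when $V\le1/32$. Hence
\begin{align*}
\ip{F(w)}{w-w^*}&\ge\|u\|^2-\chi C_0\|u\|+\tfrac12B_0V\\
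&\ge\tfrac12\|u\|^2-16C_0^2V+\tfrac12B_0V\\
&\ge\tfrac12\|u\|^2+\frac{B_0}{16S^2}\|\zeta-S\xi^*\|^2 .
\end{align*}
The last step uses $B_0\ge64C_0^2$ and $V\ge\frac14\|\xi-\xi^*\|^2$. This proves Assumption~\ref{a:minty}. If $n_1=n$, then $\|u\|=\|(\theta,\phi)\|$, and \eqref{eq:qsm} holds with $\mu=c\tau^2$.

\emph{The messages do not reveal $\sigma$.} Let $y=(y_1,y_2)$ be the descent-ascent field of $\cL_0$ at $u$. Call $w$ \emph{ordinary} if $\|y\|\ge c_0$ and $\|\xi-\xi^*\|\ge1/2$. At an ordinary point, $V\ge1/16$, so
\[
F(w)=\big(Ey_1,\ Ey_2,\ B_0\nabla V(\xi)/S\big),\qquad\|F(w)\|\ge c_0 .
\]
By \eqref{eq:V}, an entry of the third block with $\sqrt n|\xi_i|<4$ has magnitude at most $5B_0/(S\sqrt n)\le\tau\|y\|/\sqrt n$. Blindness gives
\begin{equation}\label{eq:ideal}
Q(F(w))=Q(Ey_1,Ey_2,\tilde z),\qquad\tilde z_i=\frac{B_0}S\,\xi_i\,\mathbf 1\{\sqrt n|\xi_i|\ge4\}.
\end{equation}

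Consider an ideal run in which every query is answered by the right side of \eqref{eq:ideal}. Treat the output as one more query. This run is independent of $\sigma$ and uses one evaluation of $\nabla\cL_0$ per query. By Lemma~\ref{lem:hard}, all its queries have $\|y\|\ge c_0$ with probability at least $1-e^{-cn_1}$.

For a fixed $\xi$, the inequality $\|\xi-\xi^*\|<1/2$ implies
\[
\ip\xi{\xi^*}>\tfrac12\big(\|\xi\|^2+\tfrac34\big)\ge\tfrac{\sqrt3}2\|\xi\|.
\]
By Hoeffding's inequality, this has probability at most $e^{-3n/8}$. Since $n_1\le n$, a union bound shows that all ideal queries are ordinary with probability at least $1-e^{-cn_1}$, after decreasing $c$. On this event the real and ideal runs coincide, by induction on the queries.

\emph{Scaling.} Replace $\cL(w)$ by $\frac{LD^2}{L_0S^2}\cL(Sw/D)$. The new operator is $\frac{LD}{L_0S}F(Sw/D)$. It is $L$-Lipschitz, and its Minty solution has norm $D$. Multiplying $y$ and the third block by the same positive factor preserves the blindness argument. At ordinary points, the operator now has norm at least $c_0LD/(L_0S)=c\tau LD$, and the distance to $w^*$ is at least $D/2$. The modulus in \eqref{eq:qsm} becomes $c\tau^2L$. \qed

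\section{Proof of Theorems~\ref{thm:minty}, \ref{thm:nested} and~\ref{thm:all}}

We first record the properties of \textsc{Query} when $\alpha\le1/3$. If it halts at $x$, then $\|F(x)\|\le\epsilon$. If it does not, then $\|F(x)\|\ge\epsilon/2$. Write $\hat F=F/\|F\|$. For nonzero vectors, $\big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\big\|\le\frac{2\|v-v'\|}{\|v\|}$. So non-halting queries satisfy
\begin{equation}\label{eq:unit}
\|u(x)-\hat F(x)\|\le2\alpha,\qquad\|u(x)-u(y)\|\le4\alpha+4L\|x-y\|/\epsilon .
\end{equation}

Every nonempty compact convex $X$ contains a point $p$ with $\ip{F(p)}{x-p}\ge0$ for all $x\in X$~\cite{hs}. Under Assumption~\ref{a:pm}, this point satisfies
\begin{equation}\label{eq:local}
\ip{F(x)}{x-p}\ge0\qquad\text{for all }x\in X .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minty}}

(a) Let $r=\epsilon/(16L)$. The hypothesis gives $\alpha D\le r/8$ and $\alpha\le1/128$. Start at $y=0$ and repeat
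\[
x=y-r\,\textsc{Query}(y),\qquad y\leftarrow y-\tfrac r2\,\textsc{Query}(x).
\]
By \eqref{eq:unit}, $\|u(x)-u(y)\|\le1/2$, so $\ip{u(x)}{u(y)}\ge7/8$. While $\|y-w^*\|\le D$, Assumption~\ref{a:minty} gives
\[
\ip{u(x)}{y-w^*}\ge\tfrac78r-2\alpha(D+r)\ge r/2 .
\]
Each update therefore decreases $\|y-w^*\|^2$ by at least $r^2/4$. The method halts after at most $1024K^2$ updates.

(b) At a query $x$, the worker sets $e_0=F(x)$. It then sends $Q(e_i)$ and keeps $e_{i+1}=e_i-Q(e_i)$, for $0\le i<R$. The sum of the messages differs from $F(x)$ by at most $e^{-\delta R/2}\|F(x)\|$. With $R=\lceil2\delta^{-1}\log(128K)\rceil$, part (a) applies to this sum. \qed

\subsection{Proof of Theorem~\ref{thm:nested}}

The hypothesis says that $8\alpha\Lambda\le a$. In particular, $\alpha\le1/45$. We prove the following by induction on $j$.

\medskip\noindent\emph{Claim.} Let $X$ be compact and convex, with $y\in X\subset B(y,r_j)$. Within $2(9\Lambda^2J)^j$ messages, $\textsc{Solve}(j,X,y)$ either halts the algorithm or returns a queried point $x\in X$ and a vector $h\in u(x)+N_X(x)$ with $\|h\|\le\psi_j$.
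\medskip

For $j=0$, the choice of $x$ gives $-u(y)\in N_X(x)$. By \eqref{eq:unit}, $\|u(x)-u(y)\|\le4/45+1/4<\psi_0$.

Let $j\ge1$ and $r=r_{j-1}$, and fix $p\in X$ satisfying \eqref{eq:local}. The current center $y$ lies in $X$ and in the interior of $B(y,r)$. So the normal cone of the intersection is the sum of the two normal cones, and the splitting $h'=h+\nu$ exists.

Consider an iteration that does not return, so that $\|h\|>\psi_j>\psi_{j-1}\ge\|h'\|$. Then $\nu=\lambda e$ with $\lambda>0$, where $e=(x-y)/r$ is a unit vector. Put $b=-\ip he$. We have $b>0$, because adding $\lambda e$ shortens $h$. The vectors $h$ and $h'$ have the same component orthogonal to $e$. Hence $\|h\|^2\le\psi_{j-1}^2+b^2$, which gives
\[
b>a,\qquad\frac{b^2}{\|h\|^2}\ge1-\frac{\psi_{j-1}^2}{\psi_j^2}=\frac{a^2}{\psi_j^2}\ge4a^2 .
\]
Since $h-u(x)\in N_X(x)$, inequalities \eqref{eq:unit} and \eqref{eq:local} yield
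\[
\ip h{x-p}\ge\ip{u(x)}{x-p}\ge-2\alpha\|x-p\|\ge-4\alpha\Lambda r\ge-ar/2 .
\]
Adding $\ip h{y-x}=br$, we obtain
\[
\ip h{y-p}\ge br/2\ge ar\|h\|.
\]
Projection onto $X$ does not increase the distance to $p$. So the update decreases $\|y-p\|^2$ by at least $a^2r^2$. Initially this quantity is at most $\Lambda^2r^2$. There are therefore at most $\Lambda^2/a^2+1\le9\Lambda^2J$ recursive calls, and the claim follows.

It remains to show that the top call cannot return. Suppose it returns $(x,h)$. Since $\|h\|\le\psi_J=1/2$ and $\|u(x)\|=1$, we have $\|x\|=r_J$ and $h=u(x)+\lambda e$, with $e=x/r_J$ and $\lambda>0$. Then $\|\hat F(x)+\lambda e\|\le1/2+2\alpha\le3/5$, which forces $\ip{\hat F(x)}e\le-4/5$. As $r_J\ge2D$,
\[
\ip{\hat F(x)}{x-w^*}\le-\tfrac45r_J+D<0 .
\]
This contradicts the Minty condition. So the algorithm halts at an $\epsilon$-stationary point.

For (a), take $\Lambda=(\log K)^\beta$. Then $J=(1+o(1))\frac{\log K}{\beta\log\log K}$, the hypothesis holds for large $K$, and $(9\Lambda^2J)^J=K^{2+1/\beta+o(1)}$. For (b), take $\Lambda=2$. \qed

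\subsection{Proof of Theorem~\ref{thm:all}}

In this proof, a query at $y$ halts if its message satisfies $\|g\|\le(1-\alpha)\epsilon$. This implies $\|F(y)\|\le\epsilon$. Otherwise
\[
\|F(y)\|\ge\frac{1-\alpha}{1+\alpha}\,\epsilon\ge\epsilon':=\delta\epsilon/4 .
\]
The definition of $Q$ gives $2\ip g{F(y)}\ge\|g\|^2+\delta\|F(y)\|^2$. So $u(y)=g/\|g\|$ satisfies $\ip{u(y)}{\hat F(y)}\ge\sqrt\delta$. Set
\[
R=\frac{2D}{\sqrt\delta},\qquad s=\frac{\epsilon'D}{8LR^2}\le1,\qquad\eta=\frac{sD}8,\qquad\text{so that}\quad\frac R\eta=\frac{2048K}{\delta^{5/2}} .
\]

\emph{The protocol.} Start with $S_0=\{0\}$, and write $X_t=\operatorname{conv}S_t\subset B(0,R)$. In round $t$, query every average of $m=\lceil R^2/\eta^2\rceil$ points of $S_t$, with repetition allowed. Form $S_{t+1}$ by adding $-R\,u(y)$ for every queried $y$.

The queried points form an $\eta$-net of $X_t$. This is Maurey's argument: the average of $m$ independent samples from $S_t$ with a prescribed mean has variance at most $R^2/m$.

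\emph{Separation.} Define the decreasing convex sets
\[
W_t=\{p:\ \ip{F(x)}{x-p}\ge0\text{ for all }x\in X_t\}.
\]
We claim that $\operatorname{dist}(X_t,W_{t+1})\ge\eta$ if round $t$ does not halt. Take a queried point $y$, and put $z=-Ru(y)$ and $x=y+s(z-y)\in X_{t+1}$. The Minty condition gives $\ip{\hat F(y)}y\ge-D$. Hence
\[
\ip{F(y)}{y-z}\ge(R\sqrt\delta-D)\|F(y)\|=D\|F(y)\|.
\]
Since $\|F(x)-F(y)\|\le2LsR$, the choice of $s$ gives
\[
\ip{F(x)}{y-z}\ge\tfrac D2\|F(y)\|,\qquad\|F(x)\|\le2\|F(y)\| .
\]
For $p\in W_{t+1}$, it follows that
\[
2\|F(y)\|\,\|y-p\|\ge\ip{F(x)}{y-p}\ge\ip{F(x)}{y-x}\ge\tfrac{sD}2\|F(y)\| .
\]
Thus $\|y-p\|\ge2\eta$, and the net property proves the claim.

\emph{Termination.} We use the dyadic tree argument of James~\cite{james}. Suppose that $T=2^k$ rounds pass without halting. By \eqref{eq:local}, choose $p_t\in X_t\cap W_t$ for $1\le t\le T$. For each $t<T$, the convex hulls of $p_1,\dots,p_t$ and of $p_{t+1},\dots,p_T$ are at distance at least $\eta$. In particular, the averages over the two halves of any dyadic block differ by at least $\eta$.

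By the parallelogram law, the mean squared norm of the block averages increases by at least $\eta^2/4$ at each of the $k$ refinements. It never exceeds $R^2$, so $k\le4R^2/\eta^2$.

The protocol therefore halts within $2^{4m+1}$ rounds. Round $t$ uses at most $|S_t|^m$ messages, and $|S_{t+1}|\le|S_t|+|S_t|^m$. The total is bounded in terms of $m$ alone, and $m$ depends only on $\delta$ and $K$. \qed

\end{document}
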